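# Domain Adaptation with Concepts That Are Never Observed

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy methods can correct for a shift in a hidden confounder $U$ when a mediating concept is annotated, or when there are as many source domains as values of $U$. We ask what a concept is worth if it exists but nobody records it. Suppose the confounder, concept, proxy and label take $k_U,k_C,k_W,k_Y$ values. With a full-rank proxy and informative covariates, the number of source domains needed to identify the target predictor is generically

$$
k^*=1+\left\lceil (k_U-1)\,\min\left\{1,\frac{k_C-1}{k_W(k_Y-1)}\right\}\right\rceil .
$$

Thus two domains suffice for a binary hidden concept, however large $k_U$ is. Below $k^*$ the concept is of no help: only signed mixtures of the sources are identified. These results follow from two exact criteria. The first equates identification with the existence of a new kind of bridge function. The second decides, by a matroid count, which targets a given collection of sources identifies. The bridge can be estimated at the parametric rate, and it reduces adaptation to risk minimization with a corrected loss.

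## 1 Introduction

Two hospitals may serve populations that differ in an unrecorded variable $U$, which influences both an image $X$ and a diagnosis $Y$. Under this *latent shift*, neither covariate nor label reweighting repairs a classifier moved between them.

Tsai et al. (2024) give two remedies, both using a proxy $W$ of $U$. The first needs one labeled source, but requires a concept $C$, such as a list of radiological findings, to be annotated in both source and target. The second needs no annotations. For a confounder with $k_U$ values, it requires $k_U$ labeled sources.

A natural case lies between the two: the image acts on the diagnosis through a few findings, but nobody writes them down. The multi-domain classification benchmark of Tsai et al. is of this kind, since it is generated from their concept model with $C$ discarded. Does the mere existence of a concept reduce the number of domains needed?

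At first sight it should not. The concept may depend on $U$, so even a binary concept lets each mean $\mathbb E[Y\mid x,u]$ vary freely in an interval. The useful constraint lies in the *joint* law of proxy and label. Within one latent class, this law stays in a low-dimensional affine space as $x$ varies. A few domains are enough to tell these spaces apart.

**Contributions.** We keep every edge of the concept graph of Tsai et al., including $U\to C$ and $W\to Y$, and prove the following.

1. The target predictor is identified exactly when a *transfer bridge* exists (Theorem 4.1). This needs no rank condition on the proxy.
2. For given sources and a given target, a matroid count decides generic identification when the unlabeled mixture is unique (Theorem 4.4).
3. For sources in general position there is an all-or-nothing transition at $k^*$ (Corollary 4.5). With a full-rank proxy, $k^*\le\min\{k_U,k_C\}$, and $k^*=2$ once the proxy is fine enough.
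4. The positive result extends to continuous concepts (Proposition 4.6).
5. For a finite concept and a full-rank proxy, a spectral estimator learns the target predictor without knowing $k_U$ or $k_C$ (Theorem 5.1).

## 2 Related Work

**Latent shift.** Alabdulmohsin et al. (2023) identify the target predictor from a proxy and a concept annotated in the source. Tsai et al. (2024), building on Miao et al. (2018), obtain the two results described above. Iglesias-Alonso et al. (2025) transfer causal effects under a cross-domain rank condition. Rahiminasab et al. (2026) lower the number of sources to the number of latent classes that the proxy distinguishes, which is still $k_U$ for a full-rank proxy. Prashant et al. (2025) use a single labeled source. Their guarantee concerns the posterior of $U$, under weak overlap and with no edge from proxy to label. None of these works exploits an unobserved concept.

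**Tensor decompositions.** Our labeled data form a sum of low-rank blocks, one per latent class. De Lathauwer (2008) and Domanov and De Lathauwer (2020) give uniqueness conditions for such block-term decompositions, and the two-domain case of Example 1 is a form of their matrix pencil argument. Their generic bounds do not apply here, because the proxy marginal of each of our blocks has rank one. We also need an exact condition for a functional that may be identified when the blocks are not.

**Tools.** Computing generic ranks by matroid union is standard in rigidity theory (Whiteley, 1988). Our estimator uses simultaneous diagonalization (Leurgans et al., 1993) and unbiased loss correction (Natarajan et al., 2013).

## 3 Problem Framework

We observe the laws $P_r(X,W,Y)$ of sources $r=1,\dots,k_Z$ and the law $Q(X,W)$ of the target. The variables $U$ and $C$ are hidden in every domain. The proxy takes $k_W$ values and the label takes $k_Y\ge2$ values. The goal is the target predictor $Q(Y\mid x)$.

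**Assumption 1 (Hidden concept shift).** The law of $(X,C,W,Y)$ given $U$ is the same in all domains, and $Q(U)\ll\sum_rP_r(U)$. Moreover,

$$
W\perp (X,C)\mid U,\qquad Y\perp X\mid (U,C,W).
$$

These are the independences of the graph with edges $X\to C\to Y$, $W\to Y$, and an edge from $U$ to every other variable. Merging values of $W$ preserves them, so our positive results apply to continuous proxies after binning.

**Assumption 2 (Informative covariates).** Under the equal mixture of all $k_Z+1$ domains, a bounded function $g$ with $\mathbb E[g(U,C)\mid X]=0$ a.s. satisfies $g(U,C)=0$ a.s.

For finite $U$ and $C$, this says that the nonzero functions among $x\mapsto p(x,c\mid u)$ are linearly independent.

A *model* is a collection of laws satisfying Assumptions 1–2, with $U$ and $C$ in arbitrary standard Borel spaces. The target predictor is *identified* if it agrees, $Q(X)$-almost everywhere, across all models with the given observed laws. Competing models may therefore have any number of latent classes and concept values. Only the true model is taken to be finite.

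**Assumption 3 (Finite truth).** In the true model, $U$ and $C$ take $k_U\ge2$ and $k_C\ge2$ values. Each value of $U$ occurs in some source. The Lebesgue densities $p(x,c\mid u)$ are positive on a common open set $\mathcal X\subseteq\mathbb R^D$ and vanish outside it. All probabilities $P(w,y\mid u,c)$ are positive.

**Notation.** Write

$$
\pi_u=(P_1(u),\dots,P_{k_Z}(u)),\quad q_u=Q(u),\quad \bar\pi_u=(\pi_u,q_u),\quad b_u=P(W\mid u),\quad v_{uc}=P(W,Y\mid u,c).
$$

For a table $v\in\mathbb R^{k_W\times k_Y}$, let $v^W$ and $v^Y$ be its marginals. Assumption 1 gives $v_{uc}^W=b_u$ for all $c$. Hence the *concept effects*

$$
G_u=\operatorname{span}\{v_{uc}-v_{u1}:c=2,\dots,k_C\}
$$

lie in $\mathcal D=\{v:v^W=0\}$. Set $\kappa=\dim\mathcal D=k_W(k_Y-1)$ and $s=\min\{k_C-1,\kappa\}$.

## 4 Identification with Hidden Concepts

### 4.1 Transfer Bridges

For a measurable set $E$ of covariate values, collect the observed probabilities in the vector

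$$
o(E)=\Big(\big(P_r(X\in E,w,y)\big)_{r,w,y},\ \big(Q(X\in E,w)\big)_w\Big).
$$

Let $\mathcal O$ be the span of these vectors.

Consider a hypothetical subpopulation with source weights $\pi\in\mathbb R_+^{k_Z}\setminus\{0\}$, target weight $q\ge0$, and proxy-label distribution $v$. Its contribution to the observed probabilities is

$$
\omega(\pi,q,v)=(\pi\otimes v,\ q\,v^W).
$$

Call the triple $(\pi,q,v)$ *admissible* if $\omega(\pi,q,v)\in\mathcal O$. We abbreviate $\omega_u(v)=\omega(\pi_u,q_u,v)$ and extend this linearly to all tables $v$.

**Definition.** A *transfer bridge* is a linear map $\Lambda$ into $\mathbb R^{k_Y}$ such that $\Lambda\,\omega(\pi,q,v)=q\,v^Y$ for every admissible triple.

The definition involves only the observed laws.

**Theorem 4.1.** *Under Assumptions 1–3, the target predictor is identified if and only if a transfer bridge exists. Any transfer bridge satisfies*

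$$
Q(X\in E,\,Y=\cdot\,)=\Lambda\,o(E)\qquad\text{for all }E. \tag{4.1}
$$

The proof is in Appendix A.1. The multi-domain bridge of Tsai et al. is a function of $(w,x)$, solved for separately at each $x$. A transfer bridge does not depend on $x$. It assigns a signed target label to each combination of domain, proxy value and source label.

### 4.2 A Kernel Criterion

To make the criterion linear, we ask that the unlabeled data have a unique mixture structure.

**Assumption 4 (Unique unlabeled mixture).** The matrices $\bar\pi_u\otimes b_u$ are linearly independent, and every rank-one matrix in their span is a multiple of one of them.

**Lemma 4.2.** *Assumption 4 holds:*

*(a) if the $b_u$ are linearly independent and no two $\bar\pi_u$ are proportional;*

*(b) for almost every $(\bar\pi_u,b_u)_u$, if $k_U\le k_Z(k_W-1)$.*

We call the proxy *full-rank* when the $b_u$ are linearly independent, as Tsai et al. assume. Part (b) allows much coarser proxies.

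For each latent class $u$, define

$$
\mathcal N_u=\Big\{(g_1,\dots,g_{k_U}):\ g_u\in\mathcal D,\ \ g_j\in G_j\text{ for }j\ne u,\ \ \sum_j\pi_j\otimes g_j=0\Big\}.
$$

An element of $\mathcal N_u$ is a change of the label mechanism in class $u$ that can be concealed in every source by changing the concept frequencies in the other classes. The *kernel condition* asks that no such change affect the target:

$$
\sum_j q_j\,g_j^Y=0\qquad\text{for all }u\text{ and all }g\in\mathcal N_u. \tag{4.2}
$$

**Proposition 4.3.** *Let Assumptions 1–3 hold.*

*(a) If (4.2) and Assumption 4 hold, the target predictor is identified.*

*(b) If (4.2) fails, it is not identified. If in addition all ratios $p(x,c\mid u)/p(x,c'\mid u')$ are bounded, it remains unidentified when $k_U$, $k_C$, $\bar\pi_u$, $b_u$ and $p(x\mid u)$ are known.*

The proofs are in Appendices A.2 and A.3.

**Example 1 (One domain and two domains).** Let $k_Z=1$ and $Q(U)\neq P_1(U)$. Suppose the concept affects the label, so that $g^Y\ne0$ for some $j$ and some $g\in G_j$. Choose $u$ with $q_u/\pi_u\ne q_j/\pi_j$. The tuple with $g_j=g/\pi_j$, $g_u=-g/\pi_u$ and all other entries zero violates (4.2). One domain therefore fails.

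Now let $k_Z=2$, with no two $\pi_u$ proportional, and suppose the sum of the $G_u$ is direct. Take $g\in\mathcal N_u$ and a nonzero linear functional $\alpha$ with $\alpha(\pi_u)=0$. Then $\sum_{j\ne u}\alpha(\pi_j)g_j=0$, and every coefficient is nonzero. Hence $g_j=0$ for $j\ne u$, and so $g=0$. With a full-rank proxy, two domains thus identify every target, whatever $k_U$ is.

### 4.3 How Many Domains Are Needed

For a nonempty set $A$ of latent classes, let $\operatorname{rk}A=\dim\operatorname{span}\{\pi_u:u\in A\}$ and

$$
\Phi(A)=s\,(|A|-1)-\kappa\,(\operatorname{rk}A-1).
$$

Say that the target is *spanned on $A$* if $(q_u)_{u\in A}$ is a linear combination of the vectors $(P_r(u))_{u\in A}$, $r=1,\dots,k_Z$. Below, "almost every label mechanism" refers to Lebesgue measure on the probabilities $P(y\mid c,w,u)$, with everything else fixed.

**Theorem 4.4.** *Let Assumptions 1–3 hold. For almost every label mechanism, the kernel condition (4.2) is equivalent to the following counting condition:*

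> *For each $u$, among the sets $A\ni u$ that maximize $\Phi(A)$, there is one on which the target is spanned.*

*The counting condition is therefore generically necessary for identification, and generically sufficient under Assumption 4. It can be checked in polynomial time.*

The proof is in Appendix B.1. The target needs to be a signed mixture of the sources only on groups of classes that the sources cannot separate, and the mixture weights may differ between groups.

The sources are in *general position* if $\operatorname{rk}A=\min\{|A|,k_Z\}$ for all $A$. This holds for almost every choice of sources. Recall that $k^*=1+\lceil(k_U-1)s/\kappa\rceil$.

**Corollary 4.5.** *Let Assumptions 1–3 hold, with sources in general position. For almost every label mechanism:*

*(a) If $k_Z\ge k^*$ and Assumption 4 holds, the target predictor is identified.*

*(b) If $k_Z<k^*$, it is identified if and only if $Q(U)$ is a linear combination of $P_1(U),\dots,P_{k_Z}(U)$.*

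*In (a), Assumption 4 is automatic for a full-rank proxy. It also holds for almost every $(\bar\pi_u,b_u)_u$ when the label is binary, $k_C\ge3$ and $k_W\ge2$.*

The proof is in Appendix B.2. The table shows $k^*$ for a binary label and $k_U=20$, where the multi-domain result of Tsai et al. asks for 20 sources.

| | $k_C=2$ | $k_C=4$ | $k_C=8$ | $k_C=32$ |
|---|---|---|---|---|
| $k_W=20$ | 2 | 4 | 8 | 20 |
| $k_W=60$ | 2 | 2 | 4 | 11 |
| $k_W=200$ | 2 | 2 | 2 | 4 |

Two features stand out. Proxy values beyond the first $k_U$ can replace source domains. And when $k_C>\kappa$, the requirement of $k_U$ sources returns and is necessary.

### 4.4 Continuous Concepts

We now drop Assumptions 2–3 and allow any concept, keeping $U$ finite. Put $a_u(x)=p(x\mid u)$ and $v_u(x)=P(W,Y\mid x,u)$. Suppose these are continuously differentiable near $x_0$, with $a_u(x_0)>0$. Redefine $G_u\subseteq\mathcal D$ as the range of the differential of $v_u$ at $x_0$.

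Call the model *locally complete at $x_0$* if the differential at $x_0$ of

$$
x\mapsto\Big(\big(\log(a_u(x)/a_1(x))\big)_{u\ge2},\ (v_u(x))_u\Big)
$$

maps onto $\mathbb R^{k_U-1}\times\prod_uG_u$.

**Proposition 4.6.** *Suppose the true model satisfies Assumptions 1 and 4, is locally complete at $x_0$, and satisfies (4.2) for these $G_u$. Then every finite-$U$ model that satisfies Assumption 1, is locally complete at $x_0$, and has the same observed laws has the same $Q(Y\mid x_0)$.*

*For sources in general position and $1\le d\le\kappa$, condition (4.2) holds for almost every tuple of $d$-dimensional subspaces $G_u$ whenever $(k_Z-1)\kappa\ge(k_U-1)d$.*

The proof is in Appendix B.3. If the concept reads $X$ through $d$ smooth features, which may differ between latent classes, then $\dim G_u\le d$. For example, $d$ conditionally independent binary concepts enter the count as $d$ rather than $2^d-1$. The price is that local completeness needs $D\ge k_U-1+\sum_u\dim G_u$.

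## 5 Transfer Bridge Estimation

We return to Assumptions 1–3, with $n$ independent observations from each domain. Choose bounded features $\psi:\mathcal X\to\mathbb R^J$ for which the vectors $\int\psi(x)p(x,c\mid u)\,dx$ are linearly independent. Such features exist by Assumption 2. The matrix

$$
M=\int o(dx)\,\psi(x)^\top
$$

has entries $\mathbb E_r[1\{W=w,Y=y\}\psi(X)]$ and $\mathbb E_q[1\{W=w\}\psi(X)]$. Let $M_r$, $r=1,\dots,k_Z+1$, be the $k_W\times J$ matrix with rows $\mathbb E_r[1\{W=w\}\psi(X)]^\top$, where the last index denotes the target.

We replace these moments by sample means. Every pseudoinverse and kernel below is computed after setting singular values smaller than $n^{-1/4}$ to zero.

1. Form $T_r=M_r(\sum_{r'}M_{r'})^\dagger$ and draw independent $\theta_r$ uniformly from $[1,2]$. For each unit eigenvector $\beta_u$ of $\sum_r\theta_rT_r$ with eigenvalue of modulus above $1/2$, set $\bar\pi_u=(\beta_u^\top T_r\beta_u)_r$.
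2. Let $\Pi_u$ be the orthogonal projector onto the kernel of $(I-MM^\dagger)\,\omega_u$.
3. With $Lv=v^Y$, set $\hat\Lambda=[q_uL\Pi_u]_u\,[\omega_u\Pi_u]_u^\dagger$. The brackets denote horizontal concatenation.

Write the columns of $\hat\Lambda$ as $\hat\lambda_r(w,y)$ and $\hat\lambda_q(w)$. Let $\mathcal F$ be a class of predictors, and let $\ell(f(x))\in[0,1]^{k_Y}$ list the losses of $f(x)$ against each label. Choose $\hat f\in\mathcal F$ to minimize, to within $n^{-1/2}$,

$$
\hat R(f)=\sum_{r=1}^{k_Z}\hat{\mathbb E}_r\big\langle\hat\lambda_r(W,Y),\ell(f(X))\big\rangle+\hat{\mathbb E}_q\big\langle\hat\lambda_q(W),\ell(f(X))\big\rangle .
$$

Let $R(f)$ be the target risk. Let $\mathfrak R_n$ be the maximum, over domains and labels $y$, of the Rademacher complexity $\mathbb E\sup_{f}|n^{-1}\sum_i\sigma_i\ell_y(f(X_i))|$.

**Theorem 5.1.** *Suppose Assumptions 1–3, the conditions of Lemma 4.2(a), and (4.2) hold. Then $\hat\Lambda-\Lambda=O_P(n^{-1/2})$ for some transfer bridge $\Lambda$, and*

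$$
R(\hat f)-\inf_{f\in\mathcal F}R(f)=O_P\big(\mathfrak R_n+n^{-1/2}\big).
$$

The proof is in Appendix C. The bound has the same order as the standard Rademacher bound for learning with target labels. No conditional distribution given $X$ has to be estimated to obtain the bridge.

## 6 Discussion

A concept helps adaptation even if it is never annotated. With a sufficiently fine proxy, one additional labeled domain generically replaces all concept annotations, and Example 1 shows that this additional domain is needed.

The results have limits. Assumption 2 is stronger than completeness for $U$ alone, and the true confounder must be finite. When $k_W\ge2$ and $k^*(k_W-1)<k_U$, our generic results place the required number of sources only between $k^*$ and $\lceil k_U/(k_W-1)\rceil$, although Theorem 4.1 still applies. The constants in Theorem 5.1 depend on eigenvalue gaps and smallest nonzero singular values. We have not evaluated the estimator empirically.

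## Appendix A: Existence of Transfer Bridges

### A.1 Proof of Theorem 4.1

**Sufficiency.** Take any model with the given observed laws, and mark its quantities with primes. Let $\bar{\mathbb E}$ be expectation under the equal mixture of its domains. Let $\pi'(u)$ and $q'(u)$ be the densities of its source and target latent laws with respect to that mixture. They are bounded, and $\pi'(U)\ne0$ a.s. by Assumption 1.

Put $\Omega=\omega(\pi'(U),q'(U),v'_{UC})$. Since $(W,Y)\perp X\mid(U,C)$,

$$
o(E)=\bar{\mathbb E}\big[1\{X\in E\}\,\Omega\big]. \tag{A.1}
$$

If $\xi\perp\mathcal O$, then (A.1) gives $\bar{\mathbb E}[\langle\xi,\Omega\rangle\mid X]=0$. Assumption 2 then gives $\langle\xi,\Omega\rangle=0$ a.s. Applying this to a basis of $\mathcal O^\perp$ shows that $(\pi'(U),q'(U),v'_{UC})$ is a.s. admissible. Hence every transfer bridge satisfies

$$
\Lambda\,o(E)=\bar{\mathbb E}\big[1\{X\in E\}\,q'(U)\,(v'_{UC})^Y\big]=Q'(X\in E,\,Y=\cdot\,).
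$$

The left side depends only on the observed laws. This proves identification and (4.1).

For the true model, the admissibility just shown and (A.1) give

$$
\mathcal O=\operatorname{span}\{\omega_u(v_{uc})\}_{u,c}=\sum_u\omega_u(\mathbb R v_{u1}+G_u). \tag{A.2}
$$

**Necessity.** For an admissible triple $(\pi_*,q_*,v_*)$ and an expansion $\omega(\pi_*,q_*,v_*)=\sum_{u,c}t_{uc}\,\omega_u(v_{uc})$, set

$$
\Delta=q_*v_*^Y-\sum_{u,c}t_{uc}\,q_uv_{uc}^Y .
$$

Suppose $\Delta=0$ for all such triples and expansions. Consider the rule

$$
\sum_{u,c} t_{uc}\,\omega_u(v_{uc})\ \longmapsto\ \sum_{u,c} t_{uc}\,q_uv_{uc}^Y .
$$

It is well defined on $\mathcal O$, because any expansion of zero can be added to the trivial expansion of $\omega_1(v_{11})$. Any linear extension of it is a transfer bridge. So if no bridge exists, we can fix a triple and an expansion with $\Delta\ne0$.

Choose a set $E$ such that $\eta(x)=1_E(x)\min_{u,c}p(x,c\mid u)$ is outside the span of the $p(x,c\mid u)$. This is possible because disjoint sets of positive measure give infinitely many linearly independent functions of this form.

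For small $\epsilon>0$, replace each $p(x,c\mid u)$ by $p(x,c\mid u)-\epsilon t_{uc}\eta(x)$, which is positive on $\mathcal X$. Add one latent class with weights $(\pi_*,q_*)$, a constant concept, unnormalized covariate density $\epsilon\eta$, and proxy-label law $v_*$. The density of $o$ changes by

$$
\epsilon\eta(x)\Big[\omega(\pi_*,q_*,v_*)-\sum_{u,c}t_{uc}\,\omega_u(v_{uc})\Big]=0 .
$$

In each class, divide the densities by their total mass and multiply the class weights by that mass. The weights sum to one in each domain because $o$ is unchanged.

The result satisfies Assumption 1. It satisfies Assumption 2 by the choice of $\eta$. Its target density $Q(x,\cdot)$ differs from the true one by $\epsilon\eta(x)\Delta$, which is nonzero on a set of positive $Q(X)$-measure. ∎

### A.2 Proof of Lemma 4.2

(a) Since the $b_u$ are independent, the matrix $\sum_ut_u\bar\pi_u\otimes b_u$ has rank $\dim\operatorname{span}\{t_u\bar\pi_u\}_u$. This rank is zero only if all $t_u$ vanish. It is at least two if two of them are nonzero.

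(b) We use the trisecant lemma (Chiantini and Ciliberto, 2002, Proposition 2.6). It states that if an irreducible nondegenerate complex projective variety has codimension at least $k$, then the span of $k$ general points on it meets it only in those points. Such points are also linearly independent.

The variety of rank-one $(k_Z+1)\times k_W$ matrices has codimension $k_Z(k_W-1)$. The exceptional tuples lie in a proper algebraic subset, whose real points form a null set. Finally, Assumption 4 is unaffected by rescaling a vector $b_u$, or by rescaling one coordinate of all the $\bar\pi_u$. The conclusion therefore survives normalization to probability vectors. ∎

### A.3 Proof of Proposition 4.3

**(a)** Summing the source coordinates over $y$ maps $\omega(\pi,q,v)$ to $(\pi,q)\otimes v^W$. We call this operation *marginalizing*. By (A.2), it maps $\mathcal O$ into the span of the $\bar\pi_u\otimes b_u$.

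Let $V_u=\{v:\omega_u(v)\in\mathcal O\}$. By Assumption 4, every admissible triple has $(\pi,q)=t\bar\pi_u$ for some $u$ and $t>0$, and then $v\in V_u$. It therefore suffices to find a linear $\Lambda$ with

$$
\Lambda\,\omega_u(v)=q_uv^Y\qquad\text{for all }u\text{ and }v\in V_u. \tag{A.3}
$$

Such a map exists if, for $z_u\in V_u$, the relation $\sum_u\omega_u(z_u)=0$ implies $\sum_uq_uz_u^Y=0$. Fix such a relation.

No two $\bar\pi_u$ are proportional, since otherwise $\bar\pi_u\otimes(b_u+b_j)$ would violate Assumption 4. Marginalizing $\omega_u(z_u)\in\mathcal O$ thus shows that $z_u^W$ is a multiple of $b_u$. Marginalizing the relation, and using linear independence, shows that each multiple is zero. So $z_u\in\mathcal D$.

By (A.2), we can write $\omega_u(z_u)=\sum_j\omega_j(t_j^uv_{j1}+g_j^u)$ with $g_j^u\in G_j$. Marginalizing gives $t_j^u=0$, so

$$
\pi_u\otimes z_u=\sum_j\pi_j\otimes g_j^u .
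$$

The tuple $(1\{j=u\}z_u-g_j^u)_j$ therefore belongs to $\mathcal N_u$, and (4.2) yields

$$
q_uz_u^Y=\sum_jq_j(g_j^u)^Y .
$$

Since $\sum_u\pi_u\otimes z_u=0$, the tuple $(\sum_ug_j^u)_j$ belongs to $\mathcal N_1$. Summing the last display over $u$ and applying (4.2) again gives $\sum_uq_uz_u^Y=0$. A bridge exists, and Theorem 4.1 applies.

**(b)** Let $g\in\mathcal N_u$ violate (4.2). All entries of $g$ lie in $\mathcal D$, so $\sum_j\omega_j(g_j)=0$. In particular, $\omega_u(g_u)\in\mathcal O$ by (A.2), and $(\pi_u,q_u,v_{u1}+\epsilon g_u)$ is admissible for small $\epsilon$.

A transfer bridge would then satisfy $\Lambda\omega_j(g_j)=q_jg_j^Y$ for every $j$, including $j=u$. Summing over $j$ contradicts the choice of $g$. By Theorem 4.1, the predictor is not identified.

Now suppose the density ratios are bounded. For $j\ne u$, write $g_j=\sum_ct_{jc}v_{jc}$ with $\sum_ct_{jc}=0$. Make the replacements

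$$
v_{u1}\mapsto v_{u1}+\epsilon g_u,\qquad p(x,c\mid j)\mapsto p(x,c\mid j)+\epsilon t_{jc}\,p(x,1\mid u)\quad(j\ne u).
$$

For small $\epsilon$, all of these remain positive on their supports. The laws $b_j$ and $p(x\mid j)$ are unchanged. Assumption 2 is preserved, because the new densities are an invertible linear transformation of the old ones.

The density of $o$ changes by $\epsilon\,p(x,1\mid u)\sum_j\omega_j(g_j)=0$. The density $Q(x,\cdot)$ changes by $\epsilon\,p(x,1\mid u)\sum_jq_jg_j^Y$, which is nonzero at every $x\in\mathcal X$. ∎

## Appendix B: Counting Domains

### B.1 Proof of Theorem 4.4

We use the matroid union theorem (Edmonds, 1965; Schrijver, 2003, Chapter 42). For a finite list $\mathcal E$ of vectors, the largest union of $\kappa$ linearly independent sublists has size

$$
\min_{B\subseteq\mathcal E}\big\{|\mathcal E\setminus B|+\kappa\operatorname{rk}B\big\}, \tag{B.1}
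$$

and it can be found in polynomial time.

Let $\gamma=(v_{uc}-v_{u1})_{u,\,c\ge2}$. Since $b_u>0$, the linear map taking the label mechanism to $\gamma\in\mathcal D^{k_U(k_C-1)}$ has full rank. It is thus enough to prove the claim for Lebesgue-almost every $\gamma$. For almost every $\gamma$, the first $s$ contrasts of class $u$ form a basis of $G_u$.

**Step 1: the dimension of $\mathcal N_u$.** Let $\mathcal E$ consist of $\kappa$ copies of $\pi_u$ and $s$ copies of each $\pi_j$, $j\ne u$. Attach a vector $g_e\in\mathcal D$ to each $e\in\mathcal E$. For generic choices, the vectors attached to class $u$ form a basis of $\mathcal D$. Taking those attached to class $j$ as the basis of $G_j$, we get

$$
\dim\mathcal N_u=|\mathcal E|-\operatorname{rank}\{\pi_e\otimes g_e:e\in\mathcal E\}.
$$

For any $B\subseteq\mathcal E$, the tensors indexed by $B$ lie in a space of dimension $\kappa\operatorname{rk}B$. The rank is therefore at most (B.1).

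Conversely, take disjoint independent sublists $I_1,\dots,I_\kappa$ whose total size is (B.1). For $e\in I_i$, let $g_e$ be the $i$-th vector of a fixed basis of $\mathcal D$. The resulting tensors are linearly independent. Hence some minor of size (B.1) is a nonzero polynomial in the $g_e$, and the rank equals (B.1) almost everywhere.

It follows that $\dim\mathcal N_u=\max_B\{|B|-\kappa\operatorname{rk}B\}$. Adding the remaining copies of a vector already in $B$ does not decrease this objective. Neither does adding all $\kappa$ copies of $\pi_u$. Therefore

$$
\dim\mathcal N_u=\max_{A\ni u}\big\{\kappa+s(|A|-1)-\kappa\operatorname{rk}A\big\}=\max_{A\ni u}\Phi(A). \tag{B.2}
$$

**Step 2: adding the target.** Repeat Step 1 with $\bar\pi_j$ in place of $\pi_j$. The corresponding kernel is

$$
\bar{\mathcal N}_u=\Big\{g\in\mathcal N_u:\sum_jq_jg_j=0\Big\}.
$$

Its generic dimension is $\max_{A\ni u}\bar\Phi(A)$. Here $\bar\Phi(A)=\Phi(A)$ if the target is spanned on $A$, and $\bar\Phi(A)=\Phi(A)-\kappa$ otherwise.

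Thus, for almost every $\gamma$, the counting condition holds exactly when $\bar{\mathcal N}_u=\mathcal N_u$ for every $u$. In that case (4.2) holds. Both maxima are computed by matroid union, which gives the polynomial-time test.

**Step 3: passing to the label marginal.** Suppose the counting condition fails. Then, for almost every $\gamma$, there are $u$ and $g\in\mathcal N_u$ with $z=\sum_jq_jg_j\ne0$. We must show that the failure is still visible after summing over $w$.

Let $\mathcal B$ be the set of $\gamma$ for which (4.2) holds. It is semialgebraic and hence Borel. For $T\in GL(\mathcal D)$, the tuple $(Tg_j)_j$ belongs to the space $\mathcal N_u$ built from $T\gamma$. The map $v\mapsto v^Y$ is nonzero on $\mathcal D$, so $(Tz)^Y\ne0$ for almost every $T$.

Hence, for almost every $\gamma$, we have $T\gamma\notin\mathcal B$ for almost every $T$. By Fubini's theorem, $T^{-1}\mathcal B$ is null for some invertible $T$. So $\mathcal B$ is null. The statements about identification follow from Proposition 4.3. ∎

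### B.2 Proof of Corollary 4.5

In general position,

$$
\Phi(A)=\begin{cases}(s-\kappa)(|A|-1)\le0,&|A|\le k_Z,\\[2pt] s(|A|-1)-\kappa(k_Z-1),&|A|\ge k_Z.\end{cases}
$$

The second expression is strictly increasing in $|A|$. Also, $k_Z\ge k^*$ is equivalent to $\kappa(k_Z-1)\ge s(k_U-1)$.

If $k_Z\ge k^*$, then $\Phi\le0$ everywhere, and (B.2) gives $\mathcal N_u=\{0\}$. Proposition 4.3(a) proves (a).

If $k_Z<k^*$, the set of all classes is the unique maximizer of $\Phi$. By Theorem 4.4, identification then requires $Q(U)=\sum_r\alpha_rP_r(U)$ for some real $\alpha_r$.

Conversely, suppose such a relation holds. By (A.2), the total mass of the target block of any vector in $\mathcal O$ is the $\alpha$-weighted sum of the masses of its source blocks. Every admissible triple thus has $q=\langle\alpha,\pi\rangle$. The $\alpha$-weighted sum of the source label marginals is therefore a transfer bridge. This proves (b).

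For the final claims, note that $k^*\ge2$. General position with $k_Z\ge2$ makes the $\pi_u$ pairwise nonproportional, so Lemma 4.2(a) covers full-rank proxies.

If $k_Y=2$, $k_C\ge3$ and $k_W\ge2$, then $\kappa=k_W$ and $s\ge2$. Hence

$$
k^*(k_W-1)\ge(k_W-1)+2(k_U-1)\frac{k_W-1}{k_W}\ge k_U,
$$

and Lemma 4.2(b) applies. ∎

### B.3 Proof of Proposition 4.6

Near $x_0$, the density of $o$ is $o(x)=\sum_ua_u(x)\,\omega_u(v_u(x))$. For any direction $\xi$,

$$
\partial_\xi o-(\partial_\xi\log a_1)\,o=\sum_ua_u\Big[\partial_\xi\log(a_u/a_1)\;\omega_u(v_u)+\omega_u(\partial_\xi v_u)\Big].
$$

By local completeness, these vectors at $x_0$, together with $o(x_0)$, span

$$
\mathcal O_{x_0}=\sum_u\omega_u\big(\mathbb R v_u(x_0)+G_u\big).
$$

This space is determined by the observed laws, since it is the span of $o(x_0)$ and its partial derivatives.

The proof of Proposition 4.3(a) constructs a bridge using only the form (A.2), Assumption 4 and (4.2). It therefore gives a linear map $\Lambda_{x_0}$ that satisfies the bridge identity for every triple with $\omega(\pi,q,v)\in\mathcal O_{x_0}$.

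The displayed formula for $\mathcal O_{x_0}$ also holds in any locally complete competitor. Each of its triples $(\pi_u',q_u',v_u'(x_0))$ is thus of this kind, and

$$
\Lambda_{x_0}o(x_0)=\sum_ua_u'(x_0)\,q_u'\,v_u'(x_0)^Y=Q'(x_0,\cdot\,).
$$

Dividing by the observed target density at $x_0$ proves the first claim. For the second, (B.2) with $s=d$ and the computation in Appendix B.2 give $\mathcal N_u=\{0\}$ for all $u$. ∎

## Appendix C: Proof of Theorem 5.1

**Population calculation.** Let $B$ have columns $b_u$, and let $H$ have columns $\mathbb E[\psi(X)\mid u]$. Both have full column rank, and $M_r=B\operatorname{diag}(\bar\pi_u(r))_u\,H^\top$. Therefore

$$
T_r=B\operatorname{diag}\big(\bar\pi_u(r)/\|\bar\pi_u\|_1\big)_u\,B^\dagger .
$$

No two $\bar\pi_u$ are proportional. So, for almost every $\theta$, the matrix $\sum_r\theta_rT_r$ has $k_U$ simple eigenvalues in $[1,2]$, with eigenvectors $b_u$, and all its other eigenvalues are zero. Step 1 returns $\bar\pi_u/\|\bar\pi_u\|_1$. This rescaling changes neither $V_u$ nor (A.3).

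By the choice of $\psi$ and (A.2), the range of $M$ is $\mathcal O$. Step 2 therefore returns the projector onto $V_u$.

Appendix A.3 shows that the kernel of $[\omega_u\Pi_u]_u$ is contained in that of $[q_uL\Pi_u]_u$. Step 3 therefore returns a solution $\Lambda$ of (A.3), which is a transfer bridge.

**Perturbation.** The sample moments have error $O_P(n^{-1/2})$. Suppose a fixed matrix is estimated with this error and its singular values are thresholded at $n^{-1/4}$. By Weyl's inequality, the rank is correct with probability tending to one. The pseudoinverse is locally Lipschitz on matrices of fixed rank (Wedin, 1973). The estimated pseudoinverse and kernel projector thus also have error $O_P(n^{-1/2})$.

Simple real eigenvalues of a real matrix remain real under small perturbations. They and their unit eigenvectors, up to sign, vary smoothly. Applying these facts successively to the three steps gives $\hat\Lambda-\Lambda=O_P(n^{-1/2})$.

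**Risk.** Let $\tilde R$ be $\hat R$ computed with $\Lambda$ in place of $\hat\Lambda$. The losses are bounded, so $\sup_f|\hat R(f)-\tilde R(f)|=O_P(n^{-1/2})$.

By (4.1), $\mathbb E\tilde R(f)=R(f)$. Apply symmetrization and the contraction principle to each domain and each label coordinate. This gives

$$
\mathbb E\sup_f|\tilde R(f)-R(f)|\le 2(k_Z+1)\,k_Y\,\max_{i,j}|\Lambda_{ij}|\;\mathfrak R_n .
$$

Finally,

$$
R(\hat f)-\inf_fR(f)\le2\sup_f|\hat R(f)-R(f)|+n^{-1/2},
$$

and Markov's inequality completes the proof. ∎
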